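\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{bm}
\usepackage{bbold}
\usepackage{amsthm}
\usepackage{hyperref}

\title{A Nearest-Point Solution to Tropical Optimization Problems with Boundary Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\maketitle

\begin{abstract}
We give short proofs of the two theorems of Krivulin and Zimmermann on minimizing nonlinear functions over an idempotent semifield under boundary constraints. Both problems are shown to ask for the point of an interval that is nearest to a given point. Under two-sided constraints this is so in each coordinate, and in the problem with a matrix it is so along a single line. An optimal vector is thus known before the minimum is, and the minimum is found by substitution. Neither matrix inequalities nor solvability conditions for a parametrized system are needed. Chebyshev location and approximation problems serve as examples.
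\\

\textbf{Key-Words:} idempotent semifield, tropical optimization, boundary constraint, nearest point, Chebyshev distance.
\\

\textbf{MSC (2010):} 65K10, 15A80, 90B85, 41A50
\end{abstract}

\section{Introduction}

Tropical mathematics studies algebraic systems in which addition is idempotent \cite{CG79,B10}. It supplies a common language for minimax problems of scheduling, location and approximation, and many of these can be solved in closed form; see the survey \cite{K14survey}.

Two such solutions are due to Krivulin and Zimmermann \cite{KZ13}. Their main theorem gives the minimum and all minimizers of $\bm{q}^{-}\bm{x}\oplus\bm{x}^{-}\bm{p}$ on a box $\bm{g}\leq\bm{x}\leq\bm{h}$. A companion theorem treats an objective function with a matrix under the constraint $\bm{x}\geq\bm{g}$. The original proofs work through lower bounds on the objective function. The main theorem was later extended and proved again, by means of a parametrized system of inequalities \cite{K14} and by means of mean-payoff games \cite{PSW20}.

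In this paper, we prove both theorems of \cite{KZ13}, over the same general semifield, by a more elementary argument. In max-plus notation, it rests on the identity
$$
\max(x-q,\,p-x)
=
\frac{p-q}{2}+\left|x-\frac{p+q}{2}\right|,
$$
which plays the role of completing the square. The identity shows that the best feasible $x$ is the one nearest to the midpoint of $p$ and $q$.

The ingredients are classical. Midpoints occur in the geometric solution of minimax location problems \cite{EH72}, and the midpoint of $\bm{p}$ and $\bm{q}$ is among the unconstrained solutions listed in \cite{K11}. Treating one coordinate at a time is the idea behind max-separable optimization \cite{Z84sep}. Shifting the greatest solution of a linear inequality, as we do for the problem with a matrix, goes back to Cuninghame-Green \cite{CG76,CG79} and is also used in \cite{KZ13}. Our contribution is the reduction of both constrained problems to the distance from a point to an interval.

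Section~\ref{S-NPR} fixes the notation. Section~\ref{S-OP} states the problems and reviews the known proofs. The new proofs are in Section~\ref{S-CP}, and examples follow in Section~\ref{S-AE}.

\section{Notation and Preliminary Results}
\label{S-NPR}

The setting is that of \cite{KZ13}. No result from that paper or any other is used in the proofs.

\subsection{Idempotent Semifield}

Let $\langle\mathbb{X},\mathbb{0},\mathbb{1},\oplus,\otimes\rangle$ be a commutative idempotent semifield in which square roots exist. It carries a linear order that extends the order induced by $\oplus$ and makes both operations monotone. If $x\leq y$, then $y\leq x\oplus y\leq y\oplus y=y$, so $\oplus$ is the maximum. Since $x<y$ implies $x^{2}<y^{2}$, square roots are unique and preserve the order.

The nonzero elements thus form a linearly ordered abelian group. In scalar calculations we write this group additively:
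$$
\begin{array}{c|c|c|c|c|c|c}
\mathbb{0} & \mathbb{1} & x\oplus y & xy & x^{-1} & \sqrt{x} & x\oplus x^{-1}
\\
\hline
-\infty & 0 & \max(x,y) & x+y & -x & x/2 & |x|
\end{array}
$$
This is only a change of notation, and the elements need not be real numbers. In the semifield $\mathbb{R}_{\max,+}$, the second row has its ordinary meaning.

For $g\leq h$ with $h\ne-\infty$, let $[g,h]$ be the set of all $x\ne-\infty$ with $g\leq x\leq h$. We record the familiar formula for the distance to an interval.

\begin{lemma}
\label{L-dist}
For any $c\ne-\infty$, the interval $[g,h]$ has a point nearest to $c$, and
$$
\min_{x\in[g,h]}|x-c|
=
\max(0,\,g-c,\,c-h).
$$
\end{lemma}
\begin{proof}
The nearest point is $c$ if $g\leq c\leq h$, is $g$ if $c<g$, and is $h$ if $c>h$. Its distance to $c$ is $0$, $g-c$ or $c-h$, respectively. In each case, the other two of these quantities are at most $0$.
\end{proof}

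If there is no upper endpoint, the third case and the term $c-h$ are omitted.

\subsection{Matrix and Vector Algebra}

Sums and products of matrices, vectors and scalars are formed with $\oplus$ and $\otimes$, and vectors are compared entry by entry. A vector is regular if none of its entries is $\mathbb{0}$. A matrix is regular if each row and each column has an entry other than $\mathbb{0}$. The product of a regular matrix and a regular vector, in either order, is then regular.

The conjugate transpose $\bm{y}^{-}$ of a regular vector $\bm{y}$ is obtained by transposing $\bm{y}$ and inverting its entries. For column vectors $\bm{x}$ and $\bm{y}$ and a scalar $t$, the definitions read
$$
(t\bm{x})_{j}=t+x_{j},
\qquad
(\bm{A}\bm{x})_{i}=\max_{j}(a_{ij}+x_{j}),
\qquad
\bm{y}^{-}\bm{x}=\max_{j}(x_{j}-y_{j}).
$$
The last formula says that $\bm{y}^{-}\bm{x}$ is the least $t$ for which $\bm{x}\leq t\bm{y}$.

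\section{Optimization Problems}
\label{S-OP}

Chebyshev approximation of a vector $\bm{p}$ by vectors $\bm{A}\bm{x}$ was studied in \cite{CG76,CG79}, and a threshold algorithm for the case of bounded $\bm{x}$ was given in \cite{Z84some}. Two problems of this kind are solved explicitly in \cite{KZ13}. In both, the unknown is a regular vector $\bm{x}\in\mathbb{X}^{n}$.

The first problem has the data $\bm{p},\bm{q},\bm{g},\bm{h}\in\mathbb{X}^{n}$ and the form
\begin{equation}
\begin{aligned}
&\text{minimize} && \bm{q}^{-}\bm{x}\oplus\bm{x}^{-}\bm{p},
\\
&\text{subject to} && \bm{g}\leq\bm{x}\leq\bm{h}.
\end{aligned}
\label{P-box}
\end{equation}
A regular feasible vector can exist only if $\bm{h}$ is regular. This condition is tacit in \cite{KZ13}; we state it explicitly, as is done in \cite{K14}.

The second problem has the data $\bm{A}\in\mathbb{X}^{m\times n}$, $\bm{p},\bm{q}\in\mathbb{X}^{m}$, $\bm{g}\in\mathbb{X}^{n}$ and the form
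\begin{equation}
\begin{aligned}
&\text{minimize} && \bm{q}^{-}\bm{A}\bm{x}\oplus(\bm{A}\bm{x})^{-}\bm{p},
\\
&\text{subject to} && \bm{x}\geq\bm{g}.
\end{aligned}
\label{P-matrix}
\end{equation}

The treatment in \cite{KZ13} begins with a lemma that solves $\bm{A}\bm{x}\leq\bm{p}$ by using the matrix inequality $\bm{x}\bm{x}^{-}\geq\bm{I}$. For problem \eqref{P-box}, three lower bounds are derived and combined into one, and the vectors that attain it are described by a double inequality. To conclude that the bound is the minimum, one must also check that this double inequality has a solution, a step not written out there. For problem \eqref{P-matrix}, two more bounds are derived, and a candidate vector is checked for feasibility and optimality.

The proof of \cite[Theorem~6]{K14} does address solvability. That theorem allows zero entries in $\bm{p}$ and a further constraint $\bm{B}\bm{x}\leq\bm{x}$, which we do not consider. When the constraint is dropped, the following argument remains. The unknown minimum is made a parameter $\theta$, and the problem is turned into a double inequality that depends on $\theta$. Its solvability is shown to be equivalent to
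$$
(\bm{h}^{-}\oplus\theta^{-1}\bm{q}^{-})(\bm{g}\oplus\theta^{-1}\bm{p})\leq\mathbb{1}.
$$
This condition is expanded and split into a system, and the system is solved for $\theta$. A further proof over $\mathbb{R}_{\max,+}$, in \cite{PSW20}, draws on mean-payoff games.

In \cite{KZ13,K14}, optimal vectors for \eqref{P-box} are expressed through the minimum, so one has to find this value and also to show that the resulting set of vectors is nonempty. Below, an optimal vector is read off from the data. Its existence needs no separate check, and one substitution gives the minimum.

\section{Constrained Problems}
\label{S-CP}

We now prove Theorems~2 and~3 of \cite{KZ13}, which keep their numbers here.

\subsection{Lower and Upper Boundary Constraints}

The main result is the complete solution of problem \eqref{P-box}.

\begin{theorem}[Krivulin and Zimmermann]
\label{T-box}
Assume that $\bm{p}$, $\bm{q}$ and $\bm{h}$ are regular and that $\bm{g}\leq\bm{h}$. Then problem \eqref{P-box} has the minimum
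$$
\mu
=
\sqrt{\bm{q}^{-}\bm{p}}\oplus\bm{q}^{-}\bm{g}\oplus\bm{h}^{-}\bm{p},
$$
and its solutions are exactly the vectors $\bm{x}$ with
\begin{equation}
\mu^{-1}\bm{p}\oplus\bm{g}
\leq
\bm{x}
\leq
(\mu^{-1}\bm{q}^{-}\oplus\bm{h}^{-})^{-}.
\label{I-sol}
\end{equation}
\end{theorem}
\begin{proof}
With $c_{i}=(p_{i}+q_{i})/2$ and $d_{i}=(p_{i}-q_{i})/2$, the objective function is
\begin{equation}
\max_{i}\max(x_{i}-q_{i},\,p_{i}-x_{i})
=
\max_{i}\bigl(d_{i}+|x_{i}-c_{i}|\bigr).
\label{E-square}
\end{equation}
Taking each $x_{i}$ to be the point of $[g_{i},h_{i}]$ nearest to $c_{i}$ minimizes all terms on the right at once. By Lemma~\ref{L-dist}, the minimum is therefore
$$
\max_{i}\bigl(d_{i}+\max(0,\,g_{i}-c_{i},\,c_{i}-h_{i})\bigr)
=
\max_{i}\max(d_{i},\,g_{i}-q_{i},\,p_{i}-h_{i})
=
\mu.
$$

A feasible $\bm{x}$ is thus optimal exactly when the left side of \eqref{E-square} is at most $\mu$, that is, when $p_{i}-\mu\leq x_{i}\leq q_{i}+\mu$ for all $i$. Together with the constraints, this reads $\max(p_{i}-\mu,\,g_{i})\leq x_{i}\leq\min(q_{i}+\mu,\,h_{i})$, which is \eqref{I-sol}.
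\end{proof}

The proof also explains the formula for $\mu$. Its three terms correspond to a midpoint that lies inside, below or above its interval. If $\bm{g}$ or $\bm{h}$ is absent, the same proof applies with the corresponding terms omitted, and gives the reduced forms of the solution listed in \cite{KZ13}.

\subsection{A One-Sided Boundary Constraint}

In problem \eqref{P-matrix} the matrix couples the coordinates, but the search can be confined to one line.

\begin{theorem}[Krivulin and Zimmermann]
\label{T-matrix}
Assume that $\bm{A}$, $\bm{p}$ and $\bm{q}$ are regular, and let $\bm{g}$ be any vector. Put $\bm{v}=(\bm{q}^{-}\bm{A})^{-}$ and $\Delta=\sqrt{(\bm{A}\bm{v})^{-}\bm{p}}$. Then problem \eqref{P-matrix} has the minimum
$$
\mu
=
\Delta\oplus\bm{q}^{-}\bm{A}\bm{g},
$$
and $\bm{x}=\mu\bm{v}$ is a solution.
\end{theorem}
\begin{proof}
Replace a feasible $\bm{x}$ by $t\bm{v}$, where $t=\bm{v}^{-}\bm{x}$. The term $\bm{q}^{-}\bm{A}\bm{x}=\bm{v}^{-}\bm{x}$ keeps its value $t$. Since $t\bm{v}\geq\bm{x}$, the constraint still holds and the term $(\bm{A}\bm{x})^{-}\bm{p}$ does not increase.

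Hence it suffices to consider the vectors $t\bm{v}$ with $t\ne\mathbb{0}$. Such a vector is feasible exactly when $t\geq\bm{v}^{-}\bm{g}=\bm{q}^{-}\bm{A}\bm{g}$, and its objective value is
$$
t\oplus t^{-1}\Delta^{2}
=
\Delta+|t-\Delta|.
$$
The feasible $t$ nearest to $\Delta$ is $\max(\Delta,\,\bm{q}^{-}\bm{A}\bm{g})=\mu$, and the value there is $\Delta+(\mu-\Delta)=\mu$.
\end{proof}

\section{Applications and Examples}
\label{S-AE}

We finish by carrying out the two constructions in $\mathbb{R}_{\max,+}$. For ease of comparison, the numerical data are taken from \cite{KZ13}.

\subsection{A Constrained Location Problem}

A point $\bm{x}$ is to be placed in the box $\bm{g}\leq\bm{x}\leq\bm{h}$ so that the larger of its Chebyshev distances to $\bm{r},\bm{s}\in\mathbb{R}^{n}$ is as small as possible. This is problem \eqref{P-box} with $p_{i}=\max(r_{i},s_{i})$ and $q_{i}=\min(r_{i},s_{i})$, so that
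$$
c_{i}=(r_{i}+s_{i})/2,
\qquad
d_{i}=|r_{i}-s_{i}|/2.
$$
By the proof of Theorem~\ref{T-box}, an optimal location is obtained by taking the midpoint of $\bm{r}$ and $\bm{s}$ and moving each coordinate to the nearest allowed value.

For example, let $\bm{r}=(-3,1,1)^{T}$ and $\bm{s}=(1,3,-2)^{T}$, and let the box be $[0,1]^{3}$. Then $\bm{c}=(-1,2,-1/2)^{T}$ and $\bm{d}=(2,1,3/2)^{T}$. The midpoint moves to $(0,1,0)^{T}$, which gives
$$
\mu=\max(2+1,\;1+1,\;3/2+1/2)=3.
$$
By \eqref{I-sol}, the optimal locations are those with $x_{1}=0$ and $x_{2},x_{3}\in[0,1]$.

\subsection{A Constrained Approximation Problem}

For $\bm{q}=\bm{p}$, the objective function in \eqref{P-matrix} is the Chebyshev distance between $\bm{A}\bm{x}$ and $\bm{p}$. Let
$$
\bm{A}
=
\left(
\begin{array}{crc}
1 & -1 & 1\\
3 & 1 & 0\\
0 & 0 & 2
\end{array}
\right),
\qquad
\bm{p}
=
\left(
\begin{array}{c}
3\\4\\4
\end{array}
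\right),
\qquad
\bm{g}
=
\left(
\begin{array}{c}
2\\2\\2
\end{array}
\right).
$$

Here $\bm{v}=(1,3,2)^{T}$ and $\bm{A}\bm{v}=\bm{p}$, so $\Delta=0$. On the line $\bm{x}=t\bm{v}$, the error is $|t|$ and the constraint is $t\geq1$. The least error is therefore $1$, and it is reached at $\bm{x}=(2,4,3)^{T}$.

\end{document}
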